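# Weak regularization can destroy convergence of gradient flow with relative noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study gradient flow perturbed by isotropic noise proportional to the gradient norm, and ask whether its convergence survives a small quadratic regularization. In general it does not. For every singular convex quadratic of rank at least two, there is an interval of noise levels at which the process converges almost surely, yet diverges exponentially after any sufficiently weak regularization. We identify this interval for every Hessian. As the regularization vanishes, the threshold for almost sure convergence tends to the threshold for convergence *in the mean* of the original problem. We also find the rate of divergence and the sharp noise level for smooth convex functions.

## 1. Introduction

The problem under study is
$$\min_{x\in\mathbb R^n} f(x),\tag{1}$$
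where $f$ is $L$-smooth in the Euclidean norm:
$$\|\nabla f(y)-\nabla f(x)\|\le L\|y-x\|.\tag{2}$$
We write $f^*$ for the minimum, $X^*$ for the set of minimizers, and $R=\|x^0-x^*\|$ for the distance from the starting point to some $x^*\in X^*$. Throughout, $\nabla f(x^0)\ne0$.

In the relative model of inexactness, the error in the gradient is proportional to its norm. Vasin [1] associated with this model the equation
$$dX_t=-\nabla f(X_t)\,dt+\alpha\|\nabla f(X_t)\|\,dW_t,\qquad X_0=x^0.\tag{3}$$
We put $\beta=2/\alpha^2$, so that small $\beta$ means strong noise. The infinitesimal operator of (3) is
$$\mathcal A\phi=-\langle\nabla f,\nabla\phi\rangle+\beta^{-1}\|\nabla f\|^2\Delta\phi.$$

It is observed in [1] that every distribution on the critical points is stationary. This is taken there to suggest that (3) converges like the noiseless flow, for any $\alpha$. Without noise, replacing a convex $f$ by
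$$f_\varepsilon(x)=f(x)+\tfrac\varepsilon2\|x\|^2$$
makes convergence exponential. We ask:

*If (3) converges for $f$, does it converge for $f_\varepsilon$ when $\varepsilon$ is small?*

Let $f(x)=\frac12\langle Ax,x\rangle$ with $A\succeq0$. In Section 5 we show that there are thresholds $\beta_0(A)$ and $\beta_1(A)$ such that
$$X_t\text{ converges to a minimizer a.s.}\iff\beta>\beta_0(A),$$
$$\mathbb E\|\nabla f(X_t)\|\to0\iff\beta>\beta_1(A).$$
If the rank is at least two, then $\beta_0<\beta_1<\operatorname{tr}A$, and $\operatorname{tr}A$ is the mean-square threshold. Our main result, Theorem 6.4, says that for every singular $A\ne0$,
$$\lim_{A'\to A,\ A'\succ0}\beta_0(A')=\beta_1(A).\tag{4}$$
So for $\beta_0(A)<\beta<\beta_1(A)$ the original process converges and the weakly regularized one does not. In fact the latter satisfies
$$\lim_{t\to\infty}\frac1t\ln\|X_t\|=\varepsilon^{p+o(1)}\quad\text{a.s.},$$
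where $p\in(0,1)$ is the order at which moments of the original gradient stop decaying.

Section 4 gives the sharp noise level for the class of convex functions. Section 7 extends the instability to functions that are not quadratic. Section 8 contains exactly solvable examples. All results concern the continuous-time model (3).

## 2. Ideas behind the results

Take $\alpha=2$ and $f(x)=\frac12(x_1^2+x_2^2+\varepsilon x_3^2)$. For $\varepsilon=0$ the gradient decays like $e^{-t+o(t)}$ almost surely. For small $\varepsilon>0$ the trajectory grows exponentially, at a rate close to $0.6\sqrt\varepsilon$ (Section 8).

Here is the heuristic reason. Call the coordinates in the range of $A$ fast, and those in its kernel slow. If the slow coordinates have size one, regularization keeps the gradient norm above $\varepsilon$, so the noise never switches off. The fast coordinates keep making excursions from size $\varepsilon$, and such an excursion reaches size one with probability about $\varepsilon^p$. The noise is isotropic, so a large excursion displaces the slow coordinates by a comparable amount.

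The slow coordinates therefore move like a symmetric $p$-stable process run at speed $\varepsilon^p$, against a restoring drift of size $\varepsilon$. For $p>1$ the drift dominates. For $p<1$ the jumps dominate, and the stable process is transient even in dimension one. The borderline $p=1$ is the threshold for convergence in the mean.

The obstacle to a proof is that the slow coordinates feed back into the noise. We remove this feedback by a comparison. In a suitable clock, the absolute values of the fast coordinates form a monotone system. They can then be bounded below by a process that is independent of the Brownian motion driving the slow coordinates.

## 3. Motivation and known results

Relative noise is usually analysed through second moments, as under the strong growth condition [2] and in the linear stability theory of stochastic gradient descent [3]. Almost sure stability of a manifold of minimizers is governed by a transversal Lyapunov exponent [4], and multiplicative noise produces power-law tails [5]. Diffusions whose noise vanishes with the objective or with the gradient are studied in [6, 7].

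Neither kind of stability criterion, applied to the unregularized problem, detects (4). The mean-square threshold is continuous in $A$, and the transversal exponent gives $\beta_0(A)$.

The closest earlier phenomenon is the Derrida–Hilhorst singularity [8], established rigorously in [9] and, for a diffusion model, in [10]. There the Lyapunov exponent of a product of positive, nearly diagonal $2\times2$ matrices behaves like a fractional power of the coupling. Our rate $\varepsilon^p$ is a singularity of that type. Here, however, the dimension is arbitrary and the flow has no invariant cone, so the sign of the singular term has to be determined.

The description of stable processes as traces of diffusions, which guides Section 2, is due to Molchanov and Ostrovskii [11]. Lemma 5.2 adapts the classical comparison principle for quasi-monotone systems; see [12].

## 4. Convex functions

We first determine, by a supermartingale argument, when the expectation of [1] holds for all convex functions.

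**Theorem 4.1.** *Let $f$ be convex, satisfy (2) and have a minimizer. Let $k$ be the dimension of the span of its gradients. If $\beta>(k-2)L$, then $X_t$ converges almost surely to a minimizer.*

*Moreover, let $p\in(0,2]$ be such that $\eta=1-(k+p-2)_+L/\beta>0$. With probability at least $1-2\delta$, for all $T>0$,*
$$f\Big(\frac1T\int_0^TX_t\,dt\Big)-f^*\le\frac{R^2}{p\,\eta\,\delta^{2/p}\,T}.$$
*If $\beta\le(k-2)L$, convergence fails for some such $f$.*

*Proof.* Let $P$ be the orthogonal projection onto the span of the gradients, and let $r=\|P(x-x^*)\|$. Points with $r=0$ are minimizers, where the process stops. Put $g=\langle\nabla f(x),x-x^*\rangle$. Convexity and (2) give $\|\nabla f\|^2\le Lg$ and $f-f^*\le g$. Hence
$$\mathcal A r^p=p\,r^{p-2}\Big(-g+\frac{k+p-2}{\beta}\|\nabla f\|^2\Big)\le-p\eta\,r^{p-2}g.$$
So $r^p(X_t)$ is a nonnegative supermartingale, and $\mathbb E\int_0^\infty r^{p-2}g\,dt\le R^p/(p\eta)$.

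By the maximal inequality and Markov's inequality, with probability at least $1-2\delta$,
$$\sup_t r\le R\delta^{-1/p},\qquad\int_0^\infty r^{p-2}g\,dt\le\frac{R^p}{p\eta\delta}.$$
On this event $\int_0^\infty g\,dt\le R^2\delta^{-2/p}/(p\eta)$, and Jensen's inequality gives the rate.

It follows that $\int\|\nabla f\|^2dt$ and $\int(f-f^*)\,dt$ are almost surely finite. Thus the local martingale $(I-P)X_t$ converges, and the trajectory is bounded and has a cluster point $y\in X^*$. By supermartingale convergence, $\|P(X_t-y')\|$ converges for all $y'$ in a countable dense subset of $X^*$, and hence for all $y'\in X^*$. Taking $y'=y$ gives $X_t\to y$.

Finally, for $f=\frac L2\|Px\|^2$, the process $\ln\|PX_t\|$ is a Brownian motion with drift $L((k-2)L/\beta-1)$. It does not tend to $-\infty$ when $\beta\le(k-2)L$. ∎

**Remark 4.1.** For convex $f$ and $\beta>(n-2)L$, the stationary distributions found in [1] are therefore the only ones. For $\beta<(n-2)L$ there can be others.

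Take the Huber function, with $\nabla f(x)=Lx/\max(1,\|x\|)$. Then $\|X_t\|$ is a recurrent one-dimensional diffusion with finite speed measure. This gives a stationary density proportional to $\|x\|^{-2-\beta/L}$ for $\|x\|\le1$, and to $e^{-\beta(\|x\|-1)/L}$ for $\|x\|\ge1$.

## 5. Quadratic functions

### 5.1. Lyapunov exponents

Let $f(x)=\frac12\langle Ax,x\rangle$ with $A$ symmetric and invertible. Then (3) has the same generator as the linear equation
$$dX_t=-AX_t\,dt+\alpha\,dB_t\,AX_t,\tag{5}$$
where $B$ is a matrix of independent Brownian motions. The direction $X_t/\|X_t\|$ is a nondegenerate diffusion on the sphere.

Call $V\in C^2(\mathbb R^n\setminus\{0\})$ *logarithmic* if $V(sx)=V(x)+\ln s$ for $s>0$. We use the following classical facts [13, 14]. They follow from the Perron–Frobenius theory of elliptic operators on the sphere, or from the explicit solution when $n=1$.

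* **(L1)** The limit $\chi(A)=\lim t^{-1}\ln\|X_t\|$ exists almost surely, is deterministic, and does not depend on $x^0\ne0$. Some smooth logarithmic $V$ satisfies $\mathcal AV=\chi$. For every logarithmic $V$, the number $\chi$ is the average of $\mathcal AV$ under the invariant law of the direction. This law has a positive density.

* **(L2)** The function $\Lambda_A(q)=\lim t^{-1}\ln\mathbb E\|X_t\|^q$ is finite and convex, with $\Lambda_A(0)=0$ and $\Lambda_A'(0)=\chi$. The limit
$$u_q(x)=\lim_{t\to\infty}e^{-\Lambda_A(q)t}\,\mathbb E_x\|X_t\|^q$$
is smooth and positive away from the origin, is $q$-homogeneous, and satisfies $\mathcal Au_q=\Lambda_A(q)u_q$. For every positive $q$-homogeneous $U\in C^2(\mathbb R^n\setminus\{0\})$, the number $\Lambda_A(q)$ is an average of $\mathcal AU/U$ over the sphere with a positive weight.

* **(L3)** Both $\chi$ and $\Lambda_A(q)$ are continuous in $\beta$.

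### 5.2. Intrinsic time

In the clock $\tau(t)=\alpha^2\int_0^t\|AX_s\|^2ds$, the process becomes
$$dY_\tau=-\frac\beta2\frac{AY_\tau}{\|AY_\tau\|^2}\,d\tau+dW_\tau,\tag{6}$$
with a new standard Brownian motion $W$.

**Lemma 5.1.** *If $\chi<0$, then almost surely $X_t\to0$ and $Y$ reaches the origin in finite time. If $\chi\ge0$, then almost surely neither happens.*

*Proof.* The first claim follows from exponential decay of $X_t$.

If $\chi\ge0$, then by (L1), $V(X_t)-\chi t$ is a continuous local martingale. It cannot tend to $-\infty$, so $X_t\not\to0$. On the event $\tau(\infty)<\infty$, Itô's formula shows that $\|X_t\|^2$ converges, and the limit must be zero. Hence $\tau(\infty)=\infty$ almost surely, and $Y$ never vanishes. ∎

Now let $A=\operatorname{diag}(\lambda_1,\dots,\lambda_k)\succ0$. For $w\ge0$ define
$$b_i^{\beta,w}(y)=-\frac\beta2\frac{\lambda_iy_i}{\|Ay\|^2+w^2}.$$
We consider reflected systems
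$$dy_i=c_i\,d\tau+d\omega_i+dl_i,\qquad y_i\ge0,\tag{7}$$
where $l_i$ is continuous, nondecreasing, and grows only when $y_i=0$.

By Tanaka's formula, the absolute values of the coordinates of (6) solve (7), with $c=b^{\beta,0}(y)$ and $d\omega_i=\operatorname{sgn}(Y_i)\,dW_i$. The reflection map is Lipschitz. So (7) with $c=b^{\beta,w}(y)$ has a unique solution, which is an adapted functional of $\omega$. For $w=0$ this holds until the origin is reached.

**Lemma 5.2.** *Let $y$ and $y'$ solve (7) with the same $\omega$ and the same starting point. Suppose their drifts satisfy $c=b^{\beta,w}(y)$ and $c'\ge b^{\beta,w}(y')$ coordinatewise. Then $y\le y'$ coordinatewise. For $w=0$ this holds until one of them reaches the origin.*

*Proof.* Put $d=\sum_i(y_i-y_i')_+$. On the nonnegative orthant, $b_i$ is nondecreasing in $y_j$ for $j\ne i$. When $y_i>y_i'$, we have $dl_i=0$ and
$$b_i(y)\le b_i(y\vee y')\le b_i(y')+Kd,$$
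where $\vee$ is the coordinatewise maximum and $K$ is a local Lipschitz constant. The difference $y-y'$ has finite variation, so $d(\tau)\le kK\int_0^\tau d(s)\,ds$. Gronwall's inequality gives $d=0$. ∎

### 5.3. Thresholds

Let $A\succeq0$ have nonzero eigenvalues $\lambda_1\ge\dots\ge\lambda_k$, and let $A_+$ be its restriction to its range. The projection of $X_t$ onto the range solves (3) for $A_+$. We write $\chi(A)=\chi(A_+)$ and $\Lambda_A=\Lambda_{A_+}$.

If $\chi(A)<0$, the kernel component has finite quadratic variation and converges. Thus $X_t$ converges to a minimizer exactly when $\chi(A)<0$. By (L2), $\mathbb E\|\nabla f(X_t)\|^q\to0$ exactly when $\Lambda_A(q)<0$.

**Theorem 5.3.** *There are $\beta_0(A),\beta_1(A)\ge0$ such that $\chi(A)<0$ if and only if $\beta>\beta_0$, and $\Lambda_A(1)$ has the sign of $\beta_1-\beta$. For $k=1$ both are zero. For $k\ge2$ we have $\beta_0<\beta_1$ and*
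$$\sum_{i=3}^k\lambda_i\le\beta_0\le\sum_{i=1}^{k-2}\lambda_i,\qquad\sum_{i=2}^k\lambda_i\le\beta_1\le\sum_{i=1}^{k-1}\lambda_i.\tag{8}$$

*Proof.* We may assume $A=A_+$. For $k=1$ we have $\Lambda_A(q)=q\lambda_1((q-1)\lambda_1/\beta-1)$, which gives the claim. Let $k\ge2$.

By Lemma 5.2, increasing $\beta$ decreases the absolute values of all coordinates of (6). By Lemma 5.1 and (L3), the set of $\beta$ with $\chi<0$ is therefore an interval $(\beta_0,\infty)$.

For diagonal $Q\succ0$ and $V=\frac12\ln\langle Qx,x\rangle$,
$$\beta\mathcal AV=\frac{\|Ax\|^2}{\langle Qx,x\rangle}\left(\operatorname{tr}Q-2\frac{\|Qx\|^2}{\langle Qx,x\rangle}-\beta\frac{\langle Qx,Ax\rangle}{\|Ax\|^2}\right).$$
If $Q_{ii}=\max(\lambda_i,\lambda_{k-1})$, the bracket is at most $\sum_{i\le k-2}\lambda_i-\beta$. If $Q_{ii}=\min(\lambda_i,\lambda_2)$, it is at least $\sum_{i\ge3}\lambda_i-\beta$. By (L1), this gives the bounds on $\beta_0$.

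Since (5) is linear, $u_1$ is a limit of convex functions, so $\Delta u_1\ge0$. The spherical mean of $\Delta u_1$ is $k-1$ times that of $u_1$, so $\Delta u_1\not\equiv0$. Replacing $\beta$ by $\beta'<\beta$ adds $(1/\beta'-1/\beta)\|Ax\|^2\Delta u_1$ to $\mathcal Au_1$. By (L2), $\Lambda_A(1)$ is strictly decreasing in $\beta$.

For $U=\langle Ax,x\rangle^{1/2}$,
$$\beta\mathcal AU=\frac{\|Ax\|^2}{U}\left(\operatorname{tr}A-\frac{\|Ax\|^2}{\langle Ax,x\rangle}-\beta\right).$$
So $\Lambda_A(1)$ has a unique zero $\beta_1$, and it satisfies (8).

At $\beta=\beta_1$ we have $\mathcal A\ln u_1=-\beta^{-1}\|Ax\|^2\|\nabla\ln u_1\|^2<0$. Hence $\chi<0$ there, and $\beta_0<\beta_1$. ∎

**Remark 5.1.** Since $\mathcal A\langle Ax,x\rangle=2(\operatorname{tr}A/\beta-1)\|Ax\|^2$, the mean-square threshold is $\operatorname{tr}A$. For an orthogonal projection of rank $k\ge2$, the three thresholds are $k-2$, $k-1$ and $k$.

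## 6. Regularization

Fix $\beta$ and a matrix $A\succeq0$ of rank $1\le k<n$. Let $A'$ be symmetric and invertible, with $\varepsilon=\|A'-A\|$ small. By Weyl's inequality and rotation invariance of the noise, we may assume
$$A'=\operatorname{diag}(\lambda_1',\dots,\lambda_k',\varepsilon_1,\dots,\varepsilon_{n-k}),\qquad|\lambda_i'-\lambda_i|\le\varepsilon,\quad0<|\varepsilon_j|\le\varepsilon.$$
Write $X=(x,z)\in\mathbb R^k\times\mathbb R^{n-k}$, and put
$$v=\Big(\sum_j\varepsilon_j^2z_j^2\Big)^{1/2},\qquad D=\|A'X\|^2.$$
We denote the generator for $A'$ by $\mathcal A'$. The positive constants $c$ and $C$ may change from line to line and do not depend on $A'$.

### 6.1. Upper bounds

**Lemma 6.1.** *Let $0<q\le2$ and $\Lambda_A(q)<0$. For all sufficiently small $\varepsilon>0$:*

1. $\Lambda_{A+\varepsilon I}(q)\le-q\varepsilon+C\varepsilon^q$.
2. *If $q>1$ and $A'\succ0$, then $\Lambda_{A'}(q)<0$.*

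*Proof.* Let $u_q$ be the eigenfunction for $A_+$. Take a smooth $\phi$ with values in $[0,1]$, equal to $0$ on $[0,1]$ and to $1$ on $[4,\infty]$. The function $\tilde u=u_q(x)\,\phi(\|x\|^2/v^2)$ is smooth away from the origin, nonnegative and $q$-homogeneous. We claim that
$$\mathcal A'\tilde u\le-c\|x\|^q+Cv^q.\tag{9}$$
There are three regions.

* If $\|x\|\ge2v$, then $\mathcal A'\tilde u=\Lambda_A(q)u_q+O(\varepsilon\|x\|^q)+O(v^2\|x\|^{q-2})$, and the last term is $O(v^q)$.
* If $v\le\|x\|\le2v$, the first and second derivatives of $\tilde u$ are $O(v^{q-1})$ and $O(v^{q-2})$, while $D=O(v^2)$. Hence $\mathcal A'\tilde u=O(v^q)$.
* If $\|x\|\le v$, then $\mathcal A'\tilde u=0$.

This proves (9). We shall also use $D^{q/2}\le C(\|x\|^q+v^q)$.

*Part 1.* For $A'=A+\varepsilon I$ we have $\mathcal A'\|X\|^2\le-2\varepsilon\|X\|^2+CD$. Concavity of $s^{q/2}$ and $D\le C\|X\|^2$ give
$$\mathcal A'\|X\|^q\le-q\varepsilon\|X\|^q+CD^{q/2}.$$
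Let $U=\|X\|^q+K\tilde u$ with $K$ a large constant. Since $v\le\varepsilon\|X\|$, inequality (9) gives
$$\mathcal A'U\le-q\varepsilon\|X\|^q-\|x\|^q+C\varepsilon^q\|X\|^q\le(-q\varepsilon+C\varepsilon^q)U$$
for small $\varepsilon$. Now apply (L2).

*Part 2.* Let $S_j=z_j^2+D$. Since $\mathcal A'D\le CD$, we have $\mathcal A'S_j\le-2\varepsilon_jS_j+CD$. By concavity and $S_j\ge\max(D,z_j^2)$,
$$\mathcal A'S_j^{q/2}\le-\varepsilon_j|z_j|^q+CD^{q/2}.$$
Take $U=\tilde u+K\sum_j\varepsilon_j^{q-1}S_j^{q/2}$, which is positive away from the origin. Since $q\le2$, we have $\sum_j|\varepsilon_jz_j|^q\ge v^q$. Therefore
$$\mathcal A'U\le-c\|x\|^q-(K-C)v^q+CK\varepsilon^{q-1}(\|x\|^q+v^q).$$
This is negative if we fix $K>C$ and take $\varepsilon$ small. Apply (L2) again. ∎

### 6.2. Lower bound

The first lemma bounds the intrinsic time that the fast coordinates spend near zero.

**Lemma 6.2.** *Let $0<q<1$, and suppose $\Lambda_A(q)>0$ at the noise parameter $\beta'$. Let $y$ solve (7) for $A_+$, with a Brownian motion $\omega$, drift $b^{\beta',w}(y)$ and $\|y_0\|\le1$. Then, uniformly in $w\in(0,1]$ and $S\ge1$,*
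$$\mathbb E\int_0^S(\|y_\tau\|^2+w^2)^{q/2-1}d\tau\le CS.$$

*Proof.* By Tanaka's formula, we may replace $y$ by the unreflected diffusion with generator $\mathcal G_w=\frac12\Delta+\langle b^{\beta',w},\nabla\rangle$.

Let $u=u_q$ be the eigenfunction at $\beta'$. Then $\mathcal G_0u\ge c\|y\|^{q-2}$ and $|\mathcal G_1u-\mathcal G_0u|\le C\|y\|^{q-4}$. So $\mathcal G_1u\ge c\|y\|^{q-2}$ outside some ball of radius $r_1$. The drift of $\mathcal G_1$ has norm at most $\beta'/4$, so $h(y)=\cosh(\beta'y_1)$ satisfies $\mathcal G_1h\ge\beta'^2/4$ everywhere.

We now glue $u$ and $h$. Put $K=2+\sup_{\|y\|\le r_1}u$. Choose $r_2>r_1$ such that $u\ge K+3$ for $\|y\|\ge r_2$. Choose $\kappa>0$ such that $\kappa h\le1$ for $\|y\|\le r_2$. Let
$$M(a,b)=\tfrac12(a+b)+\psi(a-b),$$
where $\psi$ is smooth, convex, and equal to $|s|/2$ for $|s|\ge1$. Define $U=M(u,K+\kappa h)$ for $\|y\|\le r_2$, and $U=u$ elsewhere.

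Then $U=K+\kappa h$ on the smaller ball and $U=u$ near the larger sphere, so $U$ is smooth. The function $M$ is convex, and its partial derivatives are nonnegative with sum one. Between the two spheres we thus have $\mathcal G_1U\ge\min(\mathcal G_1u,\kappa\mathcal G_1h)$. Altogether,
$$\mathcal G_1U\ge c(\|y\|^2+1)^{q/2-1},\qquad0\le U\le C(\|y\|^2+1)^{q/2}.$$

By scaling, $U_w(y)=w^qU(y/w)$ satisfies $\mathcal G_wU_w\ge c(\|y\|^2+w^2)^{q/2-1}$. The drift points inwards, so $\mathbb E\|y_S\|^2\le1+kS$. Dynkin's formula bounds the required expectation by $C\,\mathbb EU_w(y_S)\le CS$. ∎

**Lemma 6.3.** *Let $0<q<1$ and $\Lambda_A(q)>0$. Then every invertible symmetric $A'$ sufficiently close to $A$ satisfies*
$$\chi(A')\ge c\,\underline\varepsilon^{\,q},\qquad\underline\varepsilon=\min_j|\varepsilon_j|.$$

*Proof.* By (L3), we can fix $\beta'>\beta$ at which $\Lambda_A(q)$ is still positive. Fix $\eta\in(0,1]$ with $(1+\eta^2)\beta<\beta'$. For a small $\delta\in(0,1/8)$, to be chosen later, put
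$$S=\delta^{-(1-q)/2},\qquad w=\eta\,\underline\varepsilon\,\delta.$$
Until $\delta$ is chosen, the constants do not depend on it.

Let $Y=(x,z)$ solve (6) for $A'$, starting anywhere on the unit sphere. Let $T$ be the smaller of $S$ and the exit time from $\{\delta<\|Y\|<2\}$. We show that $\|Y_T\|=2$ with high probability.

*Step 1: an independent lower bound for the fast coordinates.* On $[0,T]$ we have $w\le\eta\|A'Y\|$. Hence
$$\|A_+x\|^2+w^2\le(1+\eta^2+C\varepsilon)\|A'Y\|^2.\tag{10}$$
For small $\varepsilon$, the drift of $|x_i|$ therefore satisfies
$$-\frac\beta2\frac{\lambda_i'|x_i|}{\|A'Y\|^2}\ge b_i^{\beta',w}(|x_1|,\dots,|x_k|).$$

Let $d\omega_i=\operatorname{sgn}(x_i)\,dW_i$ for $i\le k$, where the sign is taken to be $1$ at zero and after time $T$. Let $W'$ consist of the last $n-k$ coordinates of $W$. By Lévy's characterization, $(\omega,W')$ is a standard Brownian motion, so $\omega$ and $W'$ are independent.

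Let $y$ solve (7) with this $\omega$, drift $b^{\beta',w}(y)$ and $y_i(0)=|x_i(0)|$. Then $y$ is independent of $\tilde z=z_0+W'$. By Lemma 5.2, $y_i\le|x_i|$ on $[0,T]$. Together with (10) and Lemma 6.2, this gives
$$\mathbb E\int_0^T\|A'Y\|^{q-2}d\tau\le CS.\tag{11}$$

*Step 2: the drift of the slow coordinates is small.* On $[0,T]$ we have $v\le\min(2\varepsilon,\|A'Y\|)$. Therefore
$$\|z_T-\tilde z_T\|\le\frac\beta2\int_0^T\frac{v}{\|A'Y\|^2}\,d\tau\le C\varepsilon^{1-q}\int_0^T\|A'Y\|^{q-2}d\tau.$$
By (11) and Markov's inequality,
$$\mathbb P(\|z_T-\tilde z_T\|>\delta)\le CS\varepsilon^{1-q}/\delta.\tag{12}$$

*Step 3: the independent pair avoids the origin.* Let $K_\delta=\{\|y\|\le\delta,\ \|\tilde z\|\le2\delta\}$. We claim that
$$\mathbb P\big((y,\tilde z)\text{ visits }K_\delta\text{ during }[0,S]\big)\le CS^{-1/2}.\tag{13}$$

Consider first the interval $[0,1/S]$. One of $y$ and $\tilde z$ starts with norm at least $1/2$. Its drift is bounded by $C$ until its norm falls to $1/4$, and reflection only increases the coordinates of $y$. For small $\delta$, a visit thus requires a Brownian displacement of at least $1/8$. By Doob's inequality this has probability at most $C/S$.

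Now let $\pi$ be the probability of a visit during $[1/S,S]$, and condition on the first such visit. With probability at least $c$, no coordinate of $(\omega,W')$ moves by more than $\delta$ during the next $\delta^2$ units of time. The drift of each $y_i$ is nonpositive, so $y_i$ then grows by at most $2\delta$. Both $\|y\|$ and $\|\tilde z\|$ therefore stay below $C\delta$ during that time. By independence,
$$c\,\delta^2\pi\le\int_{1/S}^{2S}\mathbb P(\|y_\tau\|\le C\delta)\,\mathbb P(\|\tilde z_\tau\|\le C\delta)\,d\tau.$$
The second factor is at most $C\delta\sqrt S$, by the bound on the Gaussian density of one coordinate. Since $w\le\delta$, Lemma 6.2 bounds the integral of the first factor by $CS\delta^{2-q}$. Hence
$$\pi\le CS^{3/2}\delta^{1-q}=CS^{-1/2},$$
which proves (13).

*Step 4: conclusion.* Suppose $\|Y_T\|<2$ and $\|z_T-\tilde z_T\|\le\delta$. There are two possibilities. Either $\|Y_T\|=\delta$, and then $(y_T,\tilde z_T)\in K_\delta$. Or $T=S$ and $\|\tilde z_S\|\le3$, which has probability at most $CS^{-1/2}$. By (12) and (13),
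$$\mathbb E\ln\|Y_T\|\ge\ln2-C\big(S^{-1/2}+S\varepsilon^{1-q}/\delta\big)\ln(2/\delta).$$
Fix $\delta$ small, and then take $\varepsilon$ small, so that the right side is at least $1/2$.

The original time corresponding to $T$ is $t_T=\frac\beta2\int_0^T\|A'Y\|^{-2}d\tau$. Since $\|A'Y\|\ge w$, inequality (11) gives $\mathbb Et_T\le CSw^{-q}$.

Take a logarithmic $V$ with $\mathcal A'V=\chi(A')$, and start the process at a minimum of $V$ on the unit sphere. By Dynkin's formula,
$$\chi(A')\,\mathbb Et_T=\mathbb EV(Y_T)-V(Y_0)\ge\mathbb E\ln\|Y_T\|\ge\tfrac12.$$
Thus $\chi(A')\ge cw^q/S$, which is the claim. ∎

### 6.3. Limit of the threshold

**Theorem 6.4.** *Let $A\succeq0$ be singular and nonzero. Then*
$$\lim_{A'\to A,\ A'\succ0}\beta_0(A')=\beta_1(A).$$
*Moreover, as $\varepsilon\downarrow0$:*

1. *If $\beta>\beta_1(A)$, then $\Lambda_{A+\varepsilon I}(1)=-\varepsilon+o(\varepsilon)$. This is the noiseless rate to first order.*
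2. *If $\beta_0(A)<\beta<\beta_1(A)$, then $\chi(A)<0$, but $\chi(A+\varepsilon I)=\varepsilon^{p+o(1)}>0$. Here $p\in(0,1)$ is the unique positive zero of $\Lambda_A$.*

*Proof.* Let $\beta>\beta_1(A)$. By continuity, $\Lambda_A(q)<0$ for some $q\in(1,2]$. Lemma 6.1 and convexity give $\chi(A')\le\Lambda_{A'}(q)/q<0$ for all positive definite $A'$ near $A$. So $\beta_0(A')<\beta$.

Let $\beta<\beta_1(A)$. Then $\Lambda_A(q)>0$ for some $q\in(0,1)$, and Lemma 6.3 gives $\beta_0(A')\ge\beta$ for all positive definite $A'$ near $A$. This proves the limit.

For part 1, the identity $\mathbb EX_t=e^{-t(A+\varepsilon I)}x^0$ gives the lower bound in
$$-\varepsilon\le\Lambda_{A+\varepsilon I}(1)\le\Lambda_{A+\varepsilon I}(q)/q\le-\varepsilon+C\varepsilon^q.$$
The upper bounds follow from convexity and Lemma 6.1, with $q>1$ as above.

For part 2, the convex function $\Lambda_A$ has $\Lambda_A(0)=0$, $\Lambda_A'(0)<0$ and $\Lambda_A(1)>0$. So it has a unique positive zero $p<1$, is negative on $(0,p)$, and is positive beyond $p$. For any $0<q_1<p<q_2<1$, Lemmas 6.1 and 6.3 give
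$$c\,\varepsilon^{q_2}\le\chi(A+\varepsilon I)\le C\varepsilon^{q_1}$$
for small $\varepsilon$. ∎

**Remark 6.1.** Making a minimum flatter can destabilize it, even among positive definite Hessians. Let $A_b=\operatorname{diag}(1,1,b)$. For $b=1/2$ and $\beta=1$, we have $\mathcal A\ln\|x\|=-x_3^2/(4\|x\|^2)$, so $\beta_0(A_{1/2})<1$.

Fix $\beta$ between $\beta_0(A_{1/2})$ and $1$. The process converges for $b=1/2$, diverges for all small $b>0$, and converges again for $b=0$.

## 7. Functions that are not quadratic

The following linearization argument is standard; compare [13].

**Lemma 7.1.** *Let $f\in C^2$ satisfy (2), and let $x^*$ be a critical point with invertible Hessian $H$. If $\chi(H)>0$, then $\mathbb P(X_t\to x^*)=0$. If $\chi(H)<0$, this probability tends to one as $x^0\to x^*$.*

*Proof.* Take $x^*=0$ and the function $V$ of (L1) for $H$. Since $\nabla f(x)=Hx+o(\|x\|)$, we have $\mathcal AV=\chi(H)+o(1)$ near zero. The diffusion coefficient of $V(X_t)$ is bounded there, so zero is not reached in finite time.

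If $\chi(H)>0$, convergence to zero would force the local martingale part of $V(X_t)$ to tend to $-\infty$, which is impossible.

If $\chi(H)<0$, then $\mathcal Ae^{sV}\le-ce^{sV}$ in a small ball, for some small $s>0$. The stopped supermartingale $e^{sV(X_t)}$ shows that the process leaves this ball with probability $O(\|x^0\|^s)$, and otherwise converges to zero. ∎

**Theorem 7.2.** *Let $f\in C^2$ be convex, satisfy (2), and have more than one minimizer. Let $x^\dagger$ be the minimizer of least norm, and suppose $A=\nabla^2f(x^\dagger)\ne0$. Assume $\beta<\beta_1(A)$, which holds in particular when*
$$\alpha^2\big(\operatorname{tr}A-\lambda_{\max}(A)\big)>2.$$
*Then, for all sufficiently small $\varepsilon>0$, the process (3) for $f_\varepsilon$ has probability zero of converging to the minimizer of $f_\varepsilon$ from any other point.*

*Proof.* The gradient vanishes on a segment starting at $x^\dagger$, so $A$ is singular. The minimizer $x_\varepsilon$ of $f_\varepsilon$ satisfies $\|x_\varepsilon\|\le\|x^\dagger\|$ and $f(x_\varepsilon)\to f^*$. Hence $x_\varepsilon\to x^\dagger$ and $\nabla^2f_\varepsilon(x_\varepsilon)\to A$. Apply Lemmas 6.3 and 7.1. The explicit condition comes from (8). ∎

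**Remark 7.1.** Suppose $f$ depends on only two linear forms and $A$ has rank two. By Theorem 4.1, the unregularized process converges for every $\alpha$. By Theorem 7.2, weak regularization destroys this convergence whenever $\alpha^2\lambda_2>2$.

## 8. Exactly solvable examples

Let $A$ have nonzero eigenvalues $a$ and $b$, with multiplicities $k$ and $m$, and let $a+b\ne0$. Write $\|x\|=r\cos\varphi$ and $\|z\|=r\sin\varphi$ for the two components. Put
$$d(\varphi)=a^2\cos^2\varphi+b^2\sin^2\varphi,\qquad s=\frac\beta{a+b}.$$
The angle is a diffusion with generator
$$\frac d\beta\left[\partial_\varphi^2+\Big((m-1)\cot\varphi-(k-1)\tan\varphi-\frac s2\frac{d'}d\Big)\partial_\varphi\right].$$
Its invariant density is proportional to $\cos^{k-1}\varphi\,\sin^{m-1}\varphi\;d^{-s/2-1}$. Averaging
$$\mathcal A\ln r=\frac{(n-2)d}{\beta}-\frac{d+ab}{a+b}$$
against this density gives
$$\chi=\Big(\frac{n-2}\beta-\frac1{a+b}\Big)\frac{J(s)}{J(s+2)}-\frac{ab}{a+b},\tag{14}$$
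where
$$J(s)=\int_0^{\pi/2}\cos^{k-1}\varphi\,\sin^{m-1}\varphi\;d(\varphi)^{-s/2}\,d\varphi.$$

### 8.1. A regularized projection

Take $a=1$, $b=\varepsilon$ and $p=\beta-k+2\in(0,1)$. As $\varepsilon\to0$,
$$J(s)\to\tfrac12\mathrm B(1-p/2,\,m/2),\qquad J(s+2)\sim\tfrac12\mathrm B(k/2,\,p/2)\,\varepsilon^{-p},$$
where $\mathrm B$ is the beta function. Thus
$$\chi\sim\frac{m-p}\beta\,\frac{\mathrm B(1-p/2,\,m/2)}{\mathrm B(k/2,\,p/2)}\,\varepsilon^p.$$
This agrees with the exponent in Theorem 6.4. For $k=2$, $m=1$ and $\beta=1/2$, the constant is about $0.6$, as stated in Section 2.

### 8.2. Critical points in the plane

For $n=2$ and every $\alpha>0$, a nondegenerate critical point attracts the process exactly when it is a local minimum.

For minima and maxima, this follows from $\mathcal A\ln\|x\|=-\langle Ax,x\rangle/\|x\|^2$ and Lemma 7.1.

For a saddle with eigenvalues $a>0$ and $-c<0$, where $a\ne c$, formula (14) reads
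$$\chi=\frac{ac-J(s)/J(s+2)}{a-c}.$$
The function $J$ is strictly log-convex, so $J(s)/J(s+2)$ is strictly decreasing. This ratio equals $ac$ at $s=0$, and $s$ has the sign of $a-c$. Hence $\chi>0$. For $a=c$, the invariant density is proportional to $e^{-\beta\cos2\varphi/(2a)}$, and $\chi=-a\,\mathbb E\cos2\varphi>0$.

For $n\ge3$, Lemma 6.3 shows that certain nearly singular saddles repel. Whether every nondegenerate saddle repels at every noise level is not settled here.
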